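# Finite-Choice Logic Programming Without Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-choice logic program describes a possibility space using open and closed rules. Its interpreter deduces what it can, makes a choice, and backtracks on conflict. Some programs never need to backtrack to reach a solution. We ask which possibility spaces have such a program, requiring that runs have polynomial length and that every run succeed whenever a solution exists.

With both kinds of rule, these are exactly the spaces with NP membership and polynomial-time search. With closed rules alone and a successor relation on the input, they are exactly those among them that can only shrink when input facts are added. If the successor is removed, or replaced by a linear order, closed rules generate all homomorphisms to a finite template if and only if the template with constants has bounded width. The lower bound is unconditional and allows arbitrary auxiliary choices and function symbols, so open rules cannot in general be eliminated. We also show that the two published formulations of the deduce-then-choose strategy differ in power. For function-free programs without built-in predicates, one decides all polynomial-time classes, and the other decides exactly those that are closed under k-pebble retracts for some k.

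## 1 Introduction

Martens, Simmons, and Arntzenius [2025] motivate finite-choice logic programming with a map generator. Each region receives a terrain, and mountains may not touch the ocean:

```
terrain(r) is {mountain, forest, ocean} ← region(r)
terrain(r) is {forest, ocean} ← adjacent(r,s), terrain(s) is ocean
```

This program can reach a dead end by placing a mountain and then placing ocean beside it. For a symmetric adjacency relation, one more rule prevents this:

```
terrain(r) is {mountain, forest} ← adjacent(r,s), terrain(s) is mountain
```

The interpreter intersects the applicable conclusions before it chooses, and forest always survives. Every run now ends in a legal map, and every legal map is the end of some run.

Suppose the designer adds a fourth terrain, desert, which may not touch forest. Legal maps are still trivial to find, since we can flood the world. One might expect a few more rules, perhaps with auxiliary predicates, to remove the dead ends again.

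All the rules above are *closed*: they list the values that an attribute is allowed to take. We prove that no closed program with polynomially long runs generates the four-terrain maps of every graph without dead ends. A program that also uses *open* rules, which merely offer a value, can do so. A closed program can do so if it is told which region comes first, next, and last. Being told a linear order on the regions is not enough.

### 1.1 Greedy Choice and Local Consistency

Two established theories bear on this example. Datalog with greedy choice can arrange its input in a list and thereby express polynomial time [Corciulo et al. 1993; Giannotti et al. 2001]. That construction selects an element from an unbounded set, which a single closed rule cannot do.

The theory of *bounded width* describes the constraint problems that datalog can refute [Feder and Vardi 1998]. It applies to a generator that chooses only terrains and uses deduction to prune them. A finite-choice program, however, may first choose auxiliary relations, build terms from them, and let those results determine which later choices are offered. Theorem 4.2 shows that such choices can take closed programs well beyond datalog, so a lower bound must account for them.

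### 1.2 A Classification of Programs That Never Backtrack

We define generation without dead ends in Section 2, where we call a space *feasible* if it has NP membership and polynomial-time search. We work in the core language: input elements are uninterpreted constants, and there are no built-in predicates. Our results for the algorithm of Martens et al. are as follows.

| Rules | Extra input | What can be generated | Theorem |
|---|---|---|---|
| open and closed | none | exactly the feasible spaces | 3.2 |
| closed | successor | exactly the feasible antitone spaces | 4.2 |
| closed | none, or a linear order | among homomorphism spaces, exactly those whose template with constants has bounded width | 4.4 |

The first row adapts the known list construction, while the other two require different arguments. Section 5 treats a second formulation of deduce-then-choose, in which each rule is considered separately. For function-free programs under that strategy, we characterize the decision problems (Theorem 5.4) and the homomorphism spaces (Theorem 5.5). Section 6 returns to the four terrains.

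## 2 Defining Generation Without Dead Ends

### 2.1 Runs

A *fact* has the form `a is v`, where the *attribute* a is a predicate applied to ground terms and the *value* v is a ground term. A *program* is a finite set of rules of two forms:

```
a is? v ← F                (open)
a is {v₁, …, vₘ} ← F       (closed, m ≥ 1)
```

Here F is a conjunction of premises `b is w`, and every variable of the head occurs in F. A program is *closed* if all its rules are, and *function-free* if its terms are variables and constants. Datalog rules are closed rules with the single value `unit`, which we omit. We write `fail ← F` for `ok is {no} ← F` in the presence of the rule `ok is {yes} ←`.

An *input* I is a finite nonempty structure over a fixed finite relational signature. We identify it with its facts `R(x̄)`, together with a fact `dom(x)` for each element. Its elements do not occur in the program, and its predicates do not occur in heads.

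**Definition 2.1 (Clashes).** A ground head *fires* in a set of facts X if it is the head of a rule instance whose premises lie in X. For an attribute a, collect the sets V such that a closed head `a is V` fires in X, and the singletons {v} such that `a is v` belongs to X. We say that X *clashes* if, for some a, no term belongs to all the collected sets.

Every superset of a clashing set clashes.

**Definition 2.2 (Runs).** Let D be a finite set of facts that does not clash, and let a have no value in D.

- If closed heads for a fire, the *options* of a are the values common to all of them. If there is exactly one, a is *forced*.
- Otherwise, the options of a are the values of the open heads for a that fire.

A *deduction* gives a forced attribute its option. A *choice* gives any attribute without a value one of its options, and is permitted only when nothing is forced. A *run on I* is a maximal sequence of such steps starting from I. It *fails* if it reaches a clash, and *succeeds* if it ends without one.

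These are the executions of the constrained algorithm of Martens et al. [2025, §6.2], up to the first backtrack. A successful run ends in a solution in their sense.

When all runs are finite, every solution D is the end of a run. Deductions never leave D, and whenever a choice is due, the first missing fact in a step sequence for D is available.

### 2.2 Possibility Spaces

Fix a finite set L of labels and an arity m. A *space* S assigns to each input I a set S(I) of labelings Iᵐ → L, in a way that respects isomorphisms. The *output* of a successful run is the assignment of values to the attributes `out(x̄)`.

**Definition 2.3 (Generation).** A program *generates* S if:

1. the length of every run is bounded by a fixed polynomial in the size of the input;
2. every run on I succeeds when S(I) ≠ ∅, and every run on I fails when S(I) = ∅;
3. the outputs of the successful runs on I are exactly the members of S(I).

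A program *decides* a class 𝒦 of inputs if condition 1 holds, all runs succeed on members of 𝒦, and all runs fail on other inputs. This is the case |L| = 1.

**Definition 2.4 (Feasibility).** A space S is *feasible* if the relation h ∈ S(I) is in NP, and a polynomial-time algorithm finds a member of S(I) or reports that there is none.

Every generated space is feasible. With shared subterms, a run can be carried out in polynomial time. Any run solves the search problem, and a run with output h certifies that h ∈ S(I).

For a finite structure Γ, called the *template*, the space Hom(Γ) assigns to I the set of all homomorphisms I → Γ. The three-terrain maps are the homomorphisms to a path on three vertices with a loop at each vertex.

### 2.3 Two Facts About Datalog

A *successor input* carries relations for the first element, the last element, and the successor of some linear order. The first fact we use is due to Papadimitriou [1985] and Blass and Gurevich [1987].

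**Fact 2.5.** Every polynomial-time query on successor inputs is defined by a function-free datalog program that reads the input relations and their complements.

We call such a program a *subroutine*. Adding arguments to its predicates lets us run many copies. Since a subroutine is monotone, it derives only correct facts when just part of its input has arrived.

A *k-strategy* from a structure H to a structure J is a nonempty family of partial homomorphisms, called *positions*, each defined on at most k elements. The family is closed under restriction, and any position on fewer than k elements extends to a position covering any given further element.

Let Γᶜ be Γ with a unary relation {γ} added for each γ ∈ Γ. An instance for Γᶜ is thus an input in which some elements are *marked* with required values. We say that Γᶜ has *bounded width* if, for some k, every instance with a k-strategy to Γᶜ has a homomorphism to Γᶜ. The second fact is due to Feder and Vardi [1998]; see also Kolaitis and Vardi [2000].

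**Fact 2.6.** Γᶜ has bounded width if and only if a function-free datalog program recognizes the instances that have no homomorphism to Γᶜ.

## 3 Open and Closed Rules Together

### 3.1 Listing the Input

Because deduction has priority, an open rule that offers `ff` is used only after every current reason to conclude `tt` has been exhausted. The following *list rules* rely on this. The last two are repeated for each input relation R.

```
root is? x          ← dom(x)
stage(x)            ← root is x
stage(t)            ← next(s) is t
seen(s,s) is {tt}   ← stage(s)
seen(t,x) is {tt}   ← next(s) is t, seen(s,x) is tt
seen(s,x) is? ff    ← stage(s), dom(x)
next(s) is? x       ← seen(s,x) is ff
R′(x̄) is {tt}       ← R(x̄)
R′(x̄) is? ff        ← dom(x̄)
```

Here `dom(x̄)` abbreviates one premise for each variable. No later rule will have these predicates in its head.

**Lemma 3.1.** The list rules never cause a clash. Throughout a run, `root` and `next` describe a list e₁, e₂, … of distinct elements. Any value of `seen(eᵢ,x)` says correctly whether x ∈ {e₁, …, eᵢ}, and any value of `R′(x̄)` says correctly whether R(x̄) holds. At the end of a successful run, the list contains every element and all these attributes have values.

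*Proof.* Use induction on the run. When a choice is due, every true instance of `R′`, and of `seen` for the current list, has been deduced. A chosen `ff` is therefore correct, and a chosen next element x is new. Since `stage(x)` did not hold earlier, no attribute `seen(x,y)` has a value yet, so the ensuing deductions do not clash.

If the list is incomplete, or one of the stated attributes lacks a value, then a further step is possible. ∎

### 3.2 Deducing Inequality

To call a subroutine we must recognize the end of the list. The language has no inequality test, but the intersection of closed heads supplies one:

```
neq(x,y) is {x, tt} ← dom(x), dom(y)
neq(x,y) is {y, tt} ← dom(x), dom(y)
neq(x,x) is {x}     ← dom(x)
```

The attribute `neq(x,y)` is forced from the start. Its value is `tt` exactly when x ≠ y.

**Theorem 3.2.** A space is generated by some program if and only if it is feasible. The program can be taken to be function-free.

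*Proof.* Necessity was noted in Section 2.2. For a feasible S, take the list rules, the inequality rules, and the following:

```
outside(s,x)    ← root is s, neq(x,s) is tt
outside(t,x)    ← outside(s,x), next(s) is t, neq(x,t) is tt
more(s) is {tt} ← outside(s,x)
more(s) is? ff  ← stage(s)
```

If the list up to s omits an element, `more(s) is tt` is deduced before the next choice. Hence `more(s) is ff` identifies the last element, and these rules cause no clash.

Now guess a labeling and an NP certificate, using tuples ȳ long enough to index the certificate's bits:

```
guess(x̄) is L       ← dom(x̄)
cert(ȳ) is {tt, ff} ← dom(ȳ)
```

A subroutine reads the list, the relations R′, and the guesses. It outputs the guessed labeling if the certificate is valid. Otherwise it runs the search algorithm, and either outputs the result or derives `fail`. Membership for the finitely many one-element inputs is checked by table.

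At every moment, the subroutine has part of some correct and complete input. Its outputs are therefore consistent, and it derives `fail` only if S(I) = ∅. A run that does not fail eventually supplies the whole input, and so outputs a member of S(I). Every member is output under a suitable guess. Runs are polynomially long because the program is function-free. ∎

## 4 Closed Rules Alone

For a closed program, call a set of facts M a *model* if it gives each attribute at most one value and, whenever `a is V` fires in M, gives a some value in V. A model may be infinite, and its facts need not be derivable. Models do not clash, and successful runs end in models.

**Lemma 4.1.** Suppose a closed program has only finite runs on I, and M ⊇ I is a model. Then some run on I succeeds without leaving M.

*Proof.* Every attribute with options has a value in M, and that value is one of its options. Always assign it. ∎

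### 4.1 Choosing Which Facts to Forget

A space on successor inputs is *antitone* if adding tuples to the input relations, with the universe and successor fixed, can only remove labelings.

A closed program cannot compute the complement of an input relation, so it cannot apply Fact 2.5 to its input directly. It can, however, keep a superset of the input whose complement it does know, and shrink that superset by choices.

**Theorem 4.2.** A space on successor inputs is generated by a closed program if and only if it is feasible and antitone. The program can be taken to be function-free.

*Proof.* Suppose a closed program generates S. Let I ⊆ I′ have the same universe and successor, and let h ∈ S(I′). Some run on I′ ends in a model M with output h. By Lemma 4.1, a run on I succeeds inside M. Its output is a total labeling that agrees with h, so h ∈ S(I).

Conversely, let S be feasible and antitone. Number the possible input tuples 1, …, N, and regard I as a subset of {1, …, N}. Numbers up to N+1 can be coded by fixed-length tuples of elements and constants, with their successor and inequality defined in datalog.

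The program works in rounds t = 0, 1, …, N. Round t has a set Yₜ, recorded together with its complement, starting from Y₀ = {1, …, N}. Call a number *barred* in round t in the following cases:

- a number i ≤ N is barred if i ∈ I or i ∉ Yₜ;
- the number N+1 is barred if S(Yₜ) = ∅.

Datalog rules derive `barred(t,i)` for exactly these numbers, using a subroutine for the second case. A backward scan derives `rest(t,i)` when every number after i is barred. Round t begins with `at(t,1)` and selects a number:

```
pick(t,i) is {tt, ff} ← at(t,i)
pick(t,i) is {ff}     ← at(t,i), barred(t,i)
pick(t,i) is {tt}     ← at(t,i), rest(t,i)
at(t,i+1)             ← pick(t,i) is ff
```

At most one number per round receives `tt`. If it is some i ≤ N, round t+1 begins with Yₜ₊₁ = Yₜ ∖ {i}. If it is N+1, the program stops and outputs a member of S(Yₜ). For this it uses `guess`, `cert`, and the search algorithm as in Theorem 3.2, applied to Yₜ.

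In a successful run, each round selects an unbarred number. Hence I ⊆ Yₜ throughout, the sets strictly decrease, and some round selects N+1. The output lies in S(Yₜ), which is contained in S(I) by antitonicity. In particular, no run succeeds if S(I) = ∅.

Now suppose S(I) ≠ ∅. We maintain three invariants: I ⊆ Yₜ, only unbarred numbers are selected, and whenever `at(t,i)` holds, some number j ≥ i is unbarred.

At the start of a round, either Yₜ ∖ I contains an unbarred number, or Yₜ = I and N+1 is unbarred. By the last invariant, the two single-valued heads for `pick(t,i)` never both fire, and a deduction from either preserves the invariants. A choice for `pick(t,i)` occurs only after all the round's `barred` and `rest` facts have been deduced. In that case i is unbarred and so is some later number, so both values are safe. Thus every run succeeds.

Finally, a run that always selects the first unbarred number stops with Yₜ = I. With suitable guesses, it outputs any given member of S(I). ∎

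**Example 4.3.** On successor inputs, a closed function-free program decides the class of graphs with no perfect matching. A datalog program recognizing the graphs that have one would give polynomial-size monotone circuits for perfect matching, which do not exist [Razborov 1985; Afrati et al. 1995]. Closed choices therefore add power, even though they are never revisited and do not affect the answer.

### 4.2 Why a Linear Order Isn't Enough

An *ordered input* carries a linear order < but no successor relation. To generate Hom(Γ) on ordered inputs is to generate the homomorphisms I → Γ whichever order is supplied.

**Theorem 4.4.** For a finite template Γ, the following are equivalent:

1. A closed function-free program generates Hom(Γ).
2. A closed program, possibly with function symbols, generates Hom(Γ) on ordered inputs.
3. Γᶜ has bounded width.

*Proof.* Clearly (1) implies (2).

Assume (3). Add an argument x to the datalog program of Fact 2.6. Let it read each current fact `out(y) is δ` as a mark on y, and treat x as marked with γ. It then derives `bad_γ(x)` exactly when no homomorphism extends the current output and sends x to γ. Add the following rules, reading an empty head as `fail`:

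```
out(x) is Γ       ← dom(x)
out(x) is Γ ∖ {γ} ← bad_γ(x)
```

If there is no homomorphism, every value is bad and every run fails. Otherwise, the current output always extends to a homomorphism. A deduction assigns the only value an extension could use, and a choice occurs only after all bad values have been removed. An extending homomorphism satisfies every head for `out` that fires, so there is no clash. Choosing according to a given homomorphism produces that homomorphism. This proves (1).

Appendix A proves that (2) implies (3). In outline, we take an instance H with a k-strategy and build two infinite inputs. One contains H, and the other has a homomorphism to Γ. We make choices on both, one symmetry class of attributes at a time. Because the second input has no dead ends, Ramsey's theorem lets us make the same choice throughout each class. The strategy shows that this choice is also safe on the first input, and we end with a solution for H. ∎

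## 5 Deducing One Rule at a Time

Martens et al. first state deduce-then-choose in terms of the evolution produced by an individual rule [2025, §3.2]. That version does not intersect heads.

**Definition 5.1 (Rule-wise runs).** In a *rule-wise run*, a deduction gives an attribute without a value the value v when a single-valued head `a is {v}` fires. When there is no such deduction, a choice gives an attribute without a value any value from any head for it that fires. Failure, success, generation, and decision are defined as before.

The proof of Lemma 3.1 remains valid for these runs. The inequality rules, however, now lead to dead ends. We show that no function-free replacement for them exists, and determine what is lost.

**Definition 5.2 (Pebble retracts).** An induced substructure J of I is a *k-retract* of I if there is a k-strategy from I to J whose positions fix every element of J in their domains.

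**Lemma 5.3.** Let P be function-free, with at most k variables per rule. Suppose every rule-wise run on I succeeds, and J is a k-retract of I. Then every rule-wise run on J succeeds, and its final set of facts is contained in that of a rule-wise run on I.

*Proof.* Let K(X) be the closure of X under single-valued closed heads. A run on J that has made the set of choices C and completed its deductions without a clash is in the state K(J ∪ C). The same holds for I.

Let C consist of facts over J. We claim that if φ ∈ K(I ∪ C) and a position ρ covers the elements of φ, then ρφ ∈ K(J ∪ C). This is immediate for facts of I and of C. For a derived fact, restrict ρ to the elements of φ, and extend it to the at most k elements of the rule instance. The images of the premises lie in K(J ∪ C) by induction, and the image of a single-valued head is single-valued. This proves the claim.

Now copy the choices of a run on J to a run on I, completing all deductions after each one. These deductions never clash, by hypothesis. Suppose the next choice on J is `a is v`. Its head also fires in K(I ∪ C). If a already had a value u there, the claim would give a the value ρu in K(J ∪ C), which is impossible. So the same choice is available on I.

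Every state of the run on J is therefore contained in a state of this run on I, which can be continued to success. ∎

A one-element set is a k-retract of a two-element set. Under rule-wise runs, then, no function-free program decides whether its input has at least two elements. Among polynomial-time classes, retracts are the only obstruction.

**Theorem 5.4.** An isomorphism-closed class 𝒦 is decided by a function-free program under rule-wise runs if and only if 𝒦 is in polynomial time and, for some k, every k-retract of a member of 𝒦 is in 𝒦.

*Proof.* Necessity follows from Lemma 5.3 and simulation of a run.

For sufficiency, use the list rules, and let Jₛ be the substructure induced by the list up to s. The program cannot recognize the end of the list, so it tests every prefix that is a k-retract.

Walking the list lets datalog express inequality within Jₛ and universal quantification over Jₛ. Derive `ready(s)` once all attributes R′(x̄) over Jₛ have values. Use a subroutine to derive `reject(s)` when Jₛ ∉ 𝒦. For x̄ ∈ Iᵏ and ȳ ∈ Jₛᵏ, derive `lose(s,x̄,ȳ)` in each of the following cases:

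- xᵢ = xⱼ and yᵢ ≠ yⱼ, for some i and j;
- xᵢ ∈ Jₛ and yᵢ ≠ xᵢ, for some i;
- R holds of a tuple of entries of x̄, and R′ is `ff` on the corresponding entries of ȳ;
- for some i and some x′ ∈ I, every y′ ∈ Jₛ satisfies `lose(s, x̄[i:=x′], ȳ[i:=y′])`.

This is the usual datalog description of the pebble game [Kolaitis and Vardi 2000], with a target that grows during the run.

Write s̄ = (s, …, s). Once `lose` is fully computed for s, the structure Jₛ is a k-retract of I exactly when `lose(s,s̄,s̄)` is absent. In one direction, induction shows that no pair describing a position of a retracting strategy is losing, and s ↦ s is such a position. In the other, the non-losing pairs and their restrictions form a retracting strategy.

Finish the program with these rules:

```
test(s) is {tt} ← lose(s,s̄,s̄)
test(s) is? ff  ← ready(s)
fail            ← test(s) is ff, reject(s)
```

The value `ff` can be chosen only after `lose` is fully computed for s. It is therefore never contradicted, and it certifies that Jₛ is a k-retract. So a failing run has found a k-retract outside 𝒦, which shows I ∉ 𝒦.

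In a successful run, the last stage s has Jₛ = I, which is a k-retract of itself. Then `test(s)` is `ff` and `reject(s)` is absent, so I ∈ 𝒦. ∎

For homomorphism spaces, giving up the intersection of heads costs exactly as much as giving up open rules.

**Theorem 5.5.** For a finite template Γ, a function-free program generates Hom(Γ) under rule-wise runs if and only if Γᶜ has bounded width.

The proof is in Appendix B.

## 6 Four Terrains

The four-terrain maps form the space Hom(Γ), where Γ is the undirected cycle mountain–forest–ocean–desert with a loop at each vertex.

Every surjective polymorphism of this reflexive cycle is essentially unary [Larivière et al. 2022], so every polymorphism of Γᶜ is a projection. Bounded width requires the variety generated by the polymorphism algebra to omit the unary type [Larose and Zádori 2007], and an algebra of projections on four elements does not. Hence Γᶜ does not have bounded width.

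The space is antitone, and it is feasible because constant maps are homomorphisms. Theorems 3.2, 4.2, 4.4, and 5.5 now give the following.

**Corollary 6.1.** The four-terrain maps are generated by a function-free program with open and closed rules, and by a closed program on successor inputs. No closed program generates them on unordered or on ordered inputs. No function-free program generates them under rule-wise runs.

## 7 Related Work

Martens et al. [2025] define the language and both strategies, and argue that several example programs avoid dead ends. They do not characterize the spaces for which this is possible. When backtracking is allowed, function-free answer set programs capture the NP search problems [Marek and Remmel 2003].

Reaching polynomial time by choosing an order goes back to work on nondeterministic query languages [Abiteboul et al. 1990]. The closest predecessors of Theorem 3.2 are the results on datalog with choice by Corciulo et al. [1993] and Giannotti et al. [2001]. Building a list by choice, and obtaining complements from the timing of choices, are ideas from that line of work. Section 3 adds the derivation of inequality from intersecting heads, and Theorem 5.4 identifies what can be decided without that mechanism.

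Monotone circuit lower bounds limit datalog [Afrati et al. 1995], order-invariant datalog [Rudolph and Thomazo 2016], and unit propagation on CNF encodings [Bessiere et al. 2009]. Theorem 4.2 shows that this barrier disappears when deduction is interleaved with irrevocable choices among boundedly many values.

Freuder [1982] connects local consistency with backtrack-free search, and the upper bound in Theorem 4.4 is the standard self-reduction for bounded width. Feder and Vardi [1998] prove inexpressibility results for datalog, and Atserias et al. [2009] extend them to counting logic. Those are deterministic logics. Our lower bound covers programs that choose their own auxiliary structure, and it applies to templates for which every input is satisfiable.

Two of its ingredients are borrowed. Lemma A.2 is the indiscernibility argument of Ehrenfeucht and Mostowski [1956], which also underlies canonical functions in constraint satisfaction [Bodirsky and Pinsker 2021]. The counting step in Lemma A.3 is a simple relative of the support theorem of Blass et al. [1999].

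## 8 Conclusion

With backtracking, closed rules can describe every homomorphism space. Without it, and with polynomially long runs, the kind of rule matters. Open and closed rules together generate every feasible space. Closed rules generate the feasible antitone spaces when given a successor. Without one, they generate the homomorphisms to Γ only when Γᶜ has bounded width.

We have not characterized the general spaces that closed programs generate without a successor, and our rule-wise results assume function-free programs. Our definition also asks only that each solution be reachable. It would be useful to know which spaces can be generated both without dead ends and with a nearly uniform distribution.

## References

- S. Abiteboul, E. Simon, and V. Vianu. 1990. Non-deterministic languages to express deterministic transformations. *PODS*.
- F. Afrati, S. Cosmadakis, and M. Yannakakis. 1995. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51.
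- A. Atserias, A. Bulatov, and A. Dawar. 2009. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410.
- C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. 2009. Circuit complexity and decompositions of global constraints. *IJCAI*.
- A. Blass and Y. Gurevich. 1987. Existential fixed-point logic. *Computation Theory and Logic*, LNCS 270.
- A. Blass, Y. Gurevich, and S. Shelah. 1999. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100.
- M. Bodirsky and M. Pinsker. 2021. Canonical functions: a proof via topological dynamics. *Contrib. Discrete Math.* 16.
- L. Corciulo, F. Giannotti, and D. Pedreschi. 1993. Datalog with non-deterministic choice computes NDB-PTIME. *DOOD*.
- A. Ehrenfeucht and A. Mostowski. 1956. Models of axiomatic theories admitting automorphisms. *Fund. Math.* 43.
- T. Feder and M. Vardi. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28.
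- E. Freuder. 1982. A sufficient condition for backtrack-free search. *J. ACM* 29.
- F. Giannotti, D. Pedreschi, and C. Zaniolo. 2001. Semantics and expressive power of nondeterministic constructs in deductive databases. *J. Comput. Syst. Sci.* 62.
- R. Graham, B. Rothschild, and J. Spencer. 1990. *Ramsey Theory*, 2nd ed. Wiley.
- P. Kolaitis and M. Vardi. 2000. A game-theoretic approach to constraint satisfaction. *AAAI*.
- I. Larivière, B. Larose, and D. E. Pazmiño Pullas. 2022. Surjective polymorphisms of reflexive cycles. arXiv:2206.11390.
- B. Larose and L. Zádori. 2007. Bounded width problems and algebras. *Algebra Universalis* 56.
- V. Marek and J. Remmel. 2003. On the expressibility of stable logic programming. *Theory Pract. Log. Program.* 3.
- C. Martens, R. J. Simmons, and M. Arntzenius. 2025. Finite-choice logic programming. *Proc. ACM Program. Lang.* 9 (POPL). arXiv:2405.19040.
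- C. Papadimitriou. 1985. A note on the expressive power of Prolog. *Bull. EATCS* 26.
- A. Razborov. 1985. Lower bounds on monotone complexity of the logical permanent. *Math. Notes* 37.
- S. Rudolph and M. Thomazo. 2016. Expressivity of Datalog variants: completing the picture. *IJCAI*.

## A The Lower Bound for Closed Programs

This appendix proves that (2) implies (3) in Theorem 4.4. Let the closed program P generate Hom(Γ) on ordered inputs.

Choose an integer c ≥ 2, at least as large as every input arity, such that each state of a run on n elements has O(nᶜ) facts. Let p ≥ 1 bound the number of premises of a rule, and let d bound the number of values in a head. Set

k = (d+2)pc.

Let H be an instance with a k-strategy to Γᶜ, and let U be its set of marked elements. Every tuple of H is covered by a position, and every position respects the marks. The marks therefore form a partial homomorphism μ : U → Γ. From now on we regard H as an unmarked input. We must extend μ to a homomorphism H → Γ.

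### A.1 Policies

A *policy* is any set of facts C, understood as the values to choose when the opportunity arises. For a possibly infinite input I, let cl(I, C) be the least set X ⊇ I closed under two inferences:

- **(D)** If one or more heads for a fire in X and their intersection is {v}, then `a is v` is in X.
- **(C)** If `a is V` fires in X, v ∈ V, and `a is v` is in C, then it is in X.

The intersection of a family of sets of size at most d is attained by at most d+1 of them. Each inference, and each clash, therefore depends on at most (d+1)p facts.

The closure is monotone in both arguments and lies inside every model containing I ∪ C. Injective renamings of elements preserve inferences and clashes, provided the policy is renamed too.

**Lemma A.1.** If I is a finite ordered input and cl(I, C) does not clash, then some run on I passes through cl(I, C).

*Proof.* Make deductions whenever possible, and otherwise choose a missing fact supplied by (C). Every fact added lies in cl(I, C). Since that set does not clash, a missing fact supplied by (C) is an option for an attribute with no value. Runs are finite, so eventually neither step applies. The state is then closed under (D) and (C), and so equals cl(I, C). ∎

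### A.2 Two Symmetric Inputs

Fix linear orders on H and Γ. Define two infinite inputs, each ordered lexicographically.

- **A** has universe H × ℚ. A tuple is in a relation R when its first coordinates form a tuple of R in H.
- **B** has universe H × ℚ × Γ. A tuple is in R when its first coordinates form a tuple of R in H and its third coordinates form a tuple of R in Γ.

The third projection is a homomorphism B → Γ, so every run on a finite substructure of B succeeds.

Let G be the product of one copy of Aut(ℚ, <) for each h ∈ H. It acts by automorphisms on A and B, with the copy for h moving the second coordinate of the elements that lie over h. It also acts on facts, and it takes models to models.

The *points* of a fact are the pairs (h, q) that occur in it, either as elements of A or as the first two coordinates of elements of B. Its *fibres* are the first coordinates of its points.

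**Lemma A.2 (Symmetric models).** Let Z be a G-invariant set of facts over B, every finite subset of which lies in a model. Then Z lies in a G-invariant model.

*Proof.* Being a model is a conjunction of finite propositional conditions on facts. By compactness, Z lies in a model M. By compactness again, it suffices to take a finite set Φ of facts and find a model containing Z that treats G-equivalent members of Φ alike.

Within one orbit, a fact is determined by its set of points. These sets range over all choices of a prescribed number of rationals for each h. Colour each such choice according to whether the corresponding fact is in M.

The product Ramsey theorem says that any finite colouring of such choices is constant on the choices drawn from suitable sets Tₕ ⊂ ℚ of any prescribed finite size [Graham et al. 1990]. Apply its finite version successively to the orbits that meet Φ. We obtain arbitrarily large sets Tₕ within which M contains all or none of each of these orbits.

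Choose g ∈ G moving the points of Φ into these sets. Then g⁻¹M is the required model. ∎

**Lemma A.3.** Let E be a G-invariant policy over B, and suppose Y = cl(B, E) does not clash. Then Y lies in a G-invariant model, and every fact of Y has at most c points.

*Proof.* Each finite subset of Y lies in cl(B₀, E) for some finite substructure B₀. By Lemma A.1, a run on B₀ passes through this set. That run succeeds, because P has no dead ends on B₀. So the subset lies in a model, and Lemma A.2 applies.

Let φ ∈ Y have s points. Choose a finite set of points T such that φ ∈ cl(T × Γ, E). Replace each point of T by t points in the same fibre, using disjoint small intervals, and call the result Tₜ.

Every selection of one replacement for each point is the image of T under some g ∈ G. Hence cl(Tₜ × Γ, E) contains at least tˢ distinct images of φ. By Lemma A.1, this set is a state of a run on t·|T|·|Γ| elements. Thus tˢ = O(tᶜ) as t grows, and s ≤ c. ∎

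### A.3 Transferring Choices

Let φ be a fact over A, and let ρ be a partial map from H to Γ that covers its fibres. Write φ[ρ] for the result of replacing each element (h, q) by (h, q, ρ(h)). This renaming is injective and preserves order. For a position π and a set C of facts over A, define

C⟨π⟩ = { φ[ρ] : φ ∈ C, and ρ ⊇ π is a position covering the fibres of φ }.

If C is G-invariant, so is C⟨π⟩.

**Lemma A.4 (Transfer).** Let C be a G-invariant policy over A, and let π be a position on at most pc elements. Put X = cl(A, C) and Y = cl(B, C⟨π⟩). Then X clashes if and only if Y does. If neither clashes, every fact of X has at most c points, and X⟨π⟩ ⊆ Y.

*Proof.* Fix an order embedding e of the lexicographic order ℚ × Γ into ℚ. The map f(h, q, γ) = (h, e(q, γ)) is an injective, order-preserving homomorphism B → A.

For each h, the map q ↦ e(q, ρ(h)) is increasing. Hence f(φ[ρ]) lies in the orbit of φ, and f maps C⟨π⟩ into C. It follows that f(Y) ⊆ X, so a clash in Y gives a clash in X.

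Now suppose Y does not clash. We prove by induction on derivations that each φ ∈ X has at most c points, and that φ[ρ] ∈ Y for every position ρ ⊇ π covering its fibres. For facts of A, this holds by the choice of c and because positions are partial homomorphisms.

Any other φ is inferred from at most (d+1)p earlier facts. By induction these have at most (d+1)pc points in total, and those include the points of φ. Given ρ, restrict it to the domain of π and the fibres of φ. Then extend it to a position ρ′ covering the fibres of all the earlier facts. This requires at most pc + (d+1)pc = k elements.

By induction, renaming the earlier facts by ρ′ puts them in Y. The same inference then gives φ[ρ′] = φ[ρ] ∈ Y. In case (C), we use that φ[ρ′] ∈ C⟨π⟩.

The same count shows that π has at least one extension ρ covering φ. Since φ and φ[ρ] have the same points, Lemma A.3 bounds their number by c. This completes the induction.

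A clash in X would depend on at most (d+1)p facts. A single position extending π covers them all, and would carry the clash into Y. ∎

Call a policy C over A *good* if it is G-invariant, C ⊆ cl(A, C), and cl(A, C) does not clash.

**Lemma A.5 (Extension).** Every good policy is contained in a good policy C for which cl(A, C) is a model.

*Proof.* Derivations and clashes are finite, so the union of a chain of good policies is good. Take a maximal good policy C containing the given one, and put X = cl(A, C).

Suppose `a is V` fires in X but a has no value in X. By Lemma A.4, the premises of this rule instance have at most pc fibres. Let π be a position on those fibres. Then Y = cl(B, C⟨π⟩) does not clash, and it contains X⟨π⟩ and hence C⟨π⟩. By Lemma A.3, Y lies in a G-invariant model M.

The head, renamed by π, fires in M. So M contains φ[π] for some fact φ of the form `a is v` with v ∈ V. Let C′ be C together with the orbit of φ.

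Since π covers the fibres of φ, the set C′⟨π⟩ consists of C⟨π⟩ and the orbit of φ[π]. It therefore lies in M, and so does cl(B, C′⟨π⟩). By Lemma A.4, cl(A, C′) does not clash. By (C) and the invariance of X, it contains C′. Thus C′ is good and strictly larger than C, a contradiction. ∎

### A.4 Respecting the Marks

Let Z consist of B and all the facts `out((h,q,γ)) is γ`. Because P generates every homomorphism, including the third projection, each finite subset of Z lies in a model. By Lemma A.2, Z lies in a G-invariant model M₀.

Let C₀ be the set of facts φ over A whose fibres lie in U and for which φ[μ] ∈ M₀. This set is G-invariant. It is a model, being the preimage of a model under an injective renaming. Since μ is a partial homomorphism, C₀ contains the substructure of A on U × ℚ.

Every position agrees with μ, so C₀⟨∅⟩ ⊆ M₀. Hence cl(B, C₀⟨∅⟩) does not clash, and by Lemma A.4 neither does X₀ = cl(A, C₀). The policy C₀ ∩ X₀ has the same closure and is good. By Lemma A.5, X₀ lies in a model X.

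If U is nonempty, Lemma 4.1 gives a successful run on U × {0} inside C₀. Each of its steps is an instance of (C), so it also stays inside X₀. Its output is total and agrees with C₀. Thus X contains `out((u,0)) is μ(u)` for every u ∈ U.

Finally, X contains the substructure of A on H × {0}, which is an ordered copy of H. By Lemma 4.1, a run on this copy succeeds inside X. Its output is a homomorphism H → Γ that agrees with X, and so extends μ. Hence Γᶜ has bounded width. ∎

## B Homomorphisms Under Rule-Wise Runs

This appendix proves Theorem 5.5.

### B.1 Bounded Width Is Sufficient

Use the list rules. By Fact 2.6, we can derive `fail` when I has no homomorphism to Γ. We can also derive `bad_γ(s)` when no homomorphism sends s to γ and agrees with the outputs at the elements *before* s in the list. Add:

```
turn(s)           ← root is s
turn(t)           ← next(s) is t, out(s) is y
safe_γ(s) is {ff} ← turn(s), bad_γ(s)
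safe_γ(s) is? tt  ← turn(s)
out(s) is? γ      ← safe_γ(s) is tt
```

When `turn(s)` holds, all earlier outputs are fixed. Every true `bad_γ(s)` is therefore deduced before the next choice, and the values of `safe_γ(s)` are correct and never contradicted.

If I has a homomorphism to Γ, it follows by induction that the outputs always extend to one. Some value is safe at each turn, so every run succeeds with a total homomorphism as its output. Every homomorphism can be chosen in this way.

### B.2 Bounded Width Is Necessary

Suppose a function-free program with at most k variables per rule generates Hom(Γ) under rule-wise runs. Lemma 5.3 gives the following property.

> **(E)** If I has a homomorphism to Γ and J is a k-retract of I, then every homomorphism J → Γ extends to I.

Let r ≥ 1 bound the arities of Γ. Let H have a (k+2r)-strategy to Γᶜ, with marks μ : U → Γ. We show that μ extends to a homomorphism, by induction on the number of tuples of H other than marks. If there are none, any extension works.

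Otherwise, delete one tuple t to obtain H⁻. The strategy is still a strategy for H⁻, so by induction some homomorphism f : H⁻ → Γ extends μ. Choose a position π whose domain consists of the elements of t. Put ν = μ ∪ π, and let W be its domain.

Form I from the disjoint union of the unmarked structure H⁻ and J = Γ × Γ by identifying each w ∈ W with (f(w), ν(w)). Then f and the first projection combine to give a homomorphism I → Γ.

We claim that J is a k-retract of I. Let ρ be a position that extends π by at most k elements outside W. Define a partial map from I to J that is the identity on J and sends each of these additional elements x to (f(x), ρ(x)).

This map is a partial homomorphism. To see this, take a tuple of H⁻ whose elements lie in W or in the domain of ρ. We can extend ρ to its marked elements using at most k+2r elements in all, and that extension agrees with μ. So μ ∪ ρ preserves the tuple, and f does too.

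Taking ρ = π shows that J is an induced substructure of I. The restrictions of all these maps to at most k elements form a k-strategy: to cover a new element outside J, restrict ρ to the domain of π and the elements still in use, and then extend it. This proves the claim.

By (E), the second projection J → Γ extends to I. This yields a homomorphism H⁻ → Γ that agrees with ν on W. It respects the marks, and it preserves t because π does. It is therefore a homomorphism H → Γᶜ. ∎
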